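# On nearly exact robust counterparts of least squares problems with data uncertainty and implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the real linear least squares problem in $n$ unknowns when the data are perturbed within a Frobenius norm ball and the solution is implemented with an error bounded in the Euclidean norm. For every integer $k\ge3$ we construct a safe semidefinite approximation of the robust problem, consisting of $k(n+1)$ linear matrix inequalities of order at most four, that is $1/\cos(\pi/k)$-conservative. This factor multiplies the radius of the data uncertainty only, and it does not depend on the dimensions, the data or the radii. The factor stated by Pınar and Arıkan for their approximation grows with the dimensions, and we show by an example that the true conservatism of that approximation is unbounded even for one unknown. We also prove that, given a singular value decomposition and in exact arithmetic, the robust problem itself can be solved to a prescribed accuracy in $O(nL^2)+L^{O(1)}$ operations, where $L$ is logarithmic in the inverse accuracy and in the magnitude of the normalized data.

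*AMS classification:* 65F20; 90C22; 90C47

*Keywords:* Least squares; Robust counterpart; Implementation errors; Level of conservatism; Semidefinite programming; Hidden convexity

## 1. Introduction

This paper is concerned with the minimization over $x\in\mathbb R^n$ of the worst-case residual

$$F_\gamma(x)=\max_{\|\Delta x\|\le\epsilon,\ \|(\Delta A,\Delta b)\|_{\rm F}\le\gamma}\|(A+\Delta A)(x+\Delta x)-(b+\Delta b)\|, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ with $m>n$, $b\in\mathbb R^m$, and $\gamma,\epsilon>0$. The pair $(\Delta A,\Delta b)$ models errors in the data, and $\Delta x$ models the error made when the solution is implemented.

Each source of error is well understood on its own. El Ghaoui and Lebret [13] solved the case $\epsilon=0$. For $\gamma=0$ an exact semidefinite formulation is given by Lewis [18], and a conic quadratic one by Ben-Tal and den Hertog [4]. The combined problem was introduced by Pınar and Arıkan [20]. Their Theorem 2 states that a certain semidefinite program (SDP), with one linear matrix inequality (LMI) of order $(mn+m+1)(m+n+1)$, is an $\alpha$-conservative approximation with

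$$\alpha=\gamma\min\left(\sqrt{m(n+1)},\sqrt{m+n+1}\right). \tag{2}$$

Several later developments bear on the problem. The theory of uncertain LMIs in [5] allows one to tighten the last step of the derivation in [20], but we shall see that this does not give bounded conservatism. Bertsimas et al. [9] treat both kinds of error for general objectives by local search. Bilinear maximization over two balls has an exact semidefinite description, due to Hildebrand [16] and recently exploited by Burer and Anstreicher [11]; problem (1), however, leads to three balls. Finally, (1) can be minimized in polynomial time by combining the ellipsoid method with algorithms for a fixed number of quadratic constraints [2,10,14]. That route applies general algebraic methods in the full dimension and does not produce a semidefinite counterpart.

Our contribution is threefold.

1. Theorem 1, the main result, replaces (2) by $\alpha=1/\cos(\pi/k)=1+O(k^{-2})$ for any $k\ge3$, using $k(n+1)$ LMIs of order at most four. No assumption is made on $A$, $b$ or the positive radii. As in [20], only $\gamma$ is enlarged. This is stronger than approximating the value of (1) within the factor $\alpha$.
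2. Proposition 1 shows that the bound (2) is not valid for the SDP of [20], whose conservatism has no bound in terms of $m$, $n$ and $\gamma$. To our knowledge, Theorem 1 is therefore the first bound of any size that holds uniformly in the data and the radii.
3. Theorem 2 shows that, once a singular value decomposition (SVD) is available, the minimization of (1) to a prescribed accuracy reduces in $O(nL^2)$ exact arithmetic operations to a problem with $O(L^2)$ unknowns, which is then solved in $L^{O(1)}$ operations. Here $L$ is logarithmic in the inverse accuracy and in the magnitude of the normalized data.

Section 2 develops the semidefinite counterparts, and Section 3 the reduction in dimension. Section 4 records what the main result gives for the signal modeling problem of [20].

As for notation, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. We write $X\succeq0$ when $X$ is symmetric positive semidefinite. The unit coordinate vectors are $e_j$, expectation is denoted by $\mathbb E$, and $\operatorname{sgn}0=0$. All random vectors take finitely many values.

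## 2. The robust counterpart and its approximations

We begin with two standard reductions. For fixed $y$, the vector $\Delta A\,y-\Delta b$ ranges over the ball of radius $\gamma\|(1,y)\|$, as rank-one perturbations show. Hence, as in [13],

$$F_\gamma(x)=\max_{\|d\|\le\epsilon}f_\gamma(x+d),\qquad f_\gamma(y)=\|Ay-b\|+\gamma\|(1,y)\|. \tag{3}$$

Next, we use the right singular vectors of $A$ as the basis of $\mathbb R^n$. Then $\|Ay-b\|=\|r(y)\|$, where

$$r(y)=(\beta_0,\ \sigma_1y_1-\beta_1,\ \dots,\ \sigma_ny_n-\beta_n). \tag{4}$$

Here $\sigma_1\ge\dots\ge\sigma_n\ge0$ are the singular values, $\beta_1,\dots,\beta_n$ are the components of $b$ along the corresponding left singular vectors, and $\beta_0$ is the norm of the remaining part of $b$. The entries of $r(y)$ and $(1,y)$ are numbered $0,1,\dots,n$.

Let $G(\gamma)=\{(x,t):F_\gamma(x)\le t\}$. We measure approximations as in [6,20].

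**Definition 1.** Let $\Pi$ be a problem of minimizing $t$, and let $G_\Pi$ be the projection of its feasible set on the variables $(x,t)$. Then $\Pi$ is an *$\alpha$-conservative approximation* of the robust problem if

$$G(\alpha'\gamma)\subseteq G_\Pi\subseteq G(\gamma)\qquad\text{for all }\alpha'>\alpha .$$

### 2.1. The cost of a common multiplier

The derivation in [20] passes through the requirement that

$$\begin{bmatrix} tI_m&\tilde Ax-\tilde b&\epsilon\tilde A\\ (\tilde Ax-\tilde b)^{\rm T}&t-\mu&0\\ \epsilon\tilde A^{\rm T}&0&\mu I_n\end{bmatrix}\succeq0\quad\text{whenever }\|(\tilde A-A,\tilde b-b)\|_{\rm F}\le\gamma, \tag{5}$$

with one scalar $\mu$ for all $(\tilde A,\tilde b)$. The constraint of the SDP called [RLS] there is a sufficient condition for (5). In an exact description of $G(\gamma)$, however, $\mu$ must be allowed to depend on $(\tilde A,\tilde b)$. The difference can be arbitrarily large.

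**Proposition 1.** *Let $\sigma>1$, $\gamma=1$, $\epsilon=2\sigma^2$, $A=(\sigma,0)^{\rm T}$ and $b=(2\sigma\epsilon,0)^{\rm T}$. A problem whose constraints imply (5) for some $\mu$ is not $\alpha$-conservative for any $\alpha<\sigma$.*

**Proof.** Take $x=\epsilon$ and $t=\sigma(2\epsilon+1)$. By (3) and convexity,

$$F_\sigma(x)=\max\{f_\sigma(0),f_\sigma(2\epsilon)\}=t,$$

so $(x,t)\in G(\sigma\gamma)$. Suppose that (5) holds, and put $\tau=\sqrt{\sigma^2+1}$. For $s=\pm1$ choose $\tilde A=(\sigma+s,0)^{\rm T}$ and $\tilde b=b$, and evaluate the quadratic form in (5) at $(\tau,0,\sigma-s,-\sigma-s)$. This gives

$$t\tau^2+(t-\mu)(\sigma-s)^2+\mu(\sigma+s)^2-4\epsilon\tau^3\ge0 .$$

Averaging over $s$ yields $t\ge2\epsilon\tau$. But $4\epsilon^2\tau^2-t^2=8\sigma^4-\sigma^2>0$, a contradiction. □

Formula (2) gives $\alpha=2$ for all these instances. The proposition also applies to an exact reformulation of (5), so a different starting point is needed.

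### 2.2. A family of segments covering the square

Fix a radius $\Gamma>0$, which will later be taken slightly larger than $\gamma$. By (3),

$$F_\Gamma(x)=\max_{\|u\|,\|v\|,\|w\|\le1}\ u^{\rm T}r(x+\epsilon w)+\Gamma v^{\rm T}(1,x+\epsilon w). \tag{6}$$

The pair $(u_1,v_1)$, which belongs to the largest singular value, ranges over the square $[-1,1]^2$. We shall cover the square by segments with the following property: when $(u_1,v_1)$ is confined to one of them, the S-procedure gives a bound no larger than $F_\Gamma(x)$.

For $c\in[-1,1]$ define affine functions $h,U,V$ of a real variable $\xi$ as follows.

*Case I: $\Gamma<\sigma_1$.* Put $\kappa=\Gamma/\sigma_1$ and

$$h=1-\kappa c\,\xi,\qquad U=\xi-\kappa c,\qquad V=c-\kappa\xi .$$

*Case II: $\Gamma\ge\sigma_1$.* Put $\kappa=\sigma_1/\Gamma$ and

$$h=1-\kappa(\operatorname{sgn}c)\,\xi,\qquad U=\xi,\qquad V=c-\kappa\xi .$$

In both cases let $q_1=h^2-U^2$, $q_2=h^2-V^2$ and $P=\sigma_1U+\Gamma V$. Expansion gives, in Case I,

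$$q_1=(1-\kappa^2c^2)(1-\xi^2),\qquad q_2=(1-c^2)(1-\kappa^2\xi^2),\qquad P=\sigma_1(1-\kappa^2)\xi . \tag{7}$$

In Case II, $P=\Gamma c$ is constant. In both cases $q_1$ and $q_2$ are concave and $h(0)=1$. Moreover, $q_1(0)>0$ and $q_2(0)>0$ when $|c|<1$.

Where $h\neq0$ we have $V/h=\ell_c(U/h)$, with the affine function

$$\ell_c(a)=\frac{c(1-\kappa^2)-\kappa(1-c^2)a}{1-\kappa^2c^2}\quad\text{(Case I)},\qquad \ell_c(a)=c-\kappa(1-|c|)a\quad\text{(Case II)}.$$

Every $a\in(-1,1)$ is attained as $U/h$ with $h>0$. Indeed, one takes $\xi=(a+\kappa c)/(1+\kappa ca)$ in Case I, and $\xi=a/(1+\kappa a\operatorname{sgn}c)$ in Case II.

The end values $\ell_c(\pm1)$ equal $(c\mp\kappa)/(1\mp\kappa c)$ in Case I and $c\mp\kappa(1-|c|)$ in Case II. They are continuous and nondecreasing in $c$, and they run from $-1$ to $1$. The graphs of the functions $\ell_c$ over $[-1,1]$ therefore lie in the square and sweep it from bottom to top. Put

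$$\psi(c,a)=\arccos\ell_c(a),\qquad \Psi(c)=\psi(c,-1)+\psi(c,1).$$

The function $\Psi$ is continuous, with $\Psi(-1)=2\pi$ and $\Psi(1)=0$. Given $k\ge3$, we can thus choose $c_1,\dots,c_k\in(-1,1)$ such that

$$\Psi(c_i)=(2i-1)\pi/k,\qquad i=1,\dots,k. \tag{8}$$

**Lemma 1.** *For every $a\in[-1,1]$ and $\vartheta\in(0,\pi)$ there is $c\in(-1,1)$ with $\psi(c,a)=\vartheta$, and there is $i$ with $|\psi(c_i,a)-\vartheta|\le\pi/k$.*

**Proof.** The first assertion follows by continuity from $\psi(-1,a)=\pi$ and $\psi(1,a)=0$. For this $c$, choose $i$ with $|\Psi(c)-\Psi(c_i)|\le\pi/k$. Both summands of $\Psi$ are nonincreasing, so $|\psi(c,\pm1)-\psi(c_i,\pm1)|\le\pi/k$. For $s\in[-1,1]$ the half-angle formulas give

$$2\cos\frac{\psi(c,s)-\psi(c_i,s)}2=\sqrt{(1+\ell_c(s))(1+\ell_{c_i}(s))}+\sqrt{(1-\ell_c(s))(1-\ell_{c_i}(s))}.$$

The right side is concave in $s$, being a sum of geometric means of nonnegative affine functions. It is at least $2\cos(\pi/(2k))$ at $s=\pm1$, and hence also at $s=a$. □

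### 2.3. The matrix inequalities attached to a segment

Fix $c\in(-1,1)$ and let $J=\{0,2,3,\dots,n\}$. Consider the free variables

$$\zeta=(\xi,\ (u_j)_{j\in J},\ (v_j)_{j\in J},\ w),\qquad w\in\mathbb R^n,$$

and complete $u,v\in\mathbb R^{n+1}$ by $u_1=U(\xi)$ and $v_1=V(\xi)$. For given $(x,t)$, define four quadratic polynomials in $\zeta$:

$$Q_0=t\,h(\xi)-u^{\rm T}r(x+\epsilon w)-\Gamma v^{\rm T}(1,x+\epsilon w),$$

$$Q_1=h(\xi)^2-\|u\|^2,\qquad Q_2=h(\xi)^2-\|v\|^2,\qquad Q_3=1-\|w\|^2 .$$

We say that $(x,t)$ *satisfies* $\mathscr L(c)$ if there are $\lambda_1,\lambda_2,\lambda_3\ge0$ such that

$$2Q_0-\lambda_1Q_1-\lambda_2Q_2-\lambda_3Q_3\ge0\qquad\text{for all }\zeta. \tag{9}$$

To express (9) by small LMIs, write $P=p_0+p_1\xi$ and

$$2\,[\,th-r_1(x)U-\Gamma x_1V\,]-\lambda_1q_1-\lambda_2q_2=g_0+2g_1\xi+g_2\xi^2 .$$

The coefficients $g_0,g_1,g_2$ are affine in $(x_1,t,\lambda_1,\lambda_2)$. The left side of (9) is a sum of polynomials in the disjoint groups of variables $(u_0,v_0)$, $(\xi,w_1)$, and $(u_j,v_j,w_j)$ for $j\ge2$. Such a sum is nonnegative exactly when the summands can be made nonnegative by adding constants that sum to zero. Hence $\mathscr L(c)$ is equivalent to the existence of $\lambda\in\mathbb R^3$ and $(z_j)_{j\in J}$ with

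$$\begin{bmatrix}z_0&\beta_0&\Gamma\\ \beta_0&\lambda_1&0\\ \Gamma&0&\lambda_2\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}g_0-\lambda_3-\sum_{j\in J}z_j&g_1&\epsilon p_0\\ g_1&g_2&\epsilon p_1\\ \epsilon p_0&\epsilon p_1&\lambda_3\end{bmatrix}\succeq0, \tag{10}$$

$$\begin{bmatrix}z_j&\sigma_jx_j-\beta_j&\Gamma x_j&0\\ \sigma_jx_j-\beta_j&\lambda_1&0&\epsilon\sigma_j\\ \Gamma x_j&0&\lambda_2&\epsilon\Gamma\\ 0&\epsilon\sigma_j&\epsilon\Gamma&\lambda_3\end{bmatrix}\succeq0,\qquad j=2,\dots,n. \tag{11}$$

The shifted summands are the quadratic forms of these matrices at $(1,-u_0,-v_0)$, $(1,\xi,-w_1)$ and $(1,-u_j,-v_j,w_j)$, respectively. The LMIs imply $\lambda\ge0$.

We now show that $\mathscr L(c)$ cuts off no point of $G(\Gamma)$. The first step is a rounding lemma. Moving along extreme eigenvectors is a familiar device for trust region problems [3,17]; here no multiplicity assumption is needed.

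**Lemma 2.** *Let $x\in\mathbb R^n$, and let $d$ be a random vector with $\mathbb E\|d\|^2\le\epsilon^2$ whose first component is constant. Then there is a vector $\hat d$ with $\|\hat d\|\le\epsilon$ such that*

$$\|r(x+\hat d)\|^2\ge\mathbb E\|r(x+d)\|^2,\qquad \|x+\hat d\|^2\ge\mathbb E\|x+d\|^2 .$$

**Proof.** Let $\bar d=\mathbb Ed$ and $\omega=\mathbb E\|d-\bar d\|^2$. If $\omega=0$, take $\hat d=\bar d$. Otherwise $n\ge2$, and since $d_1$ is constant,

$$\mathbb E\|r(x+d)\|^2\le\|r(x+\bar d)\|^2+\sigma_2^2\omega,\qquad \mathbb E\|x+d\|^2=\|x+\bar d\|^2+\omega .$$

Choose a nonzero $z\in\operatorname{span}(e_1,e_2)$ orthogonal to $A^{\rm T}(A(x+\bar d)-b)-\sigma_2^2\bar d$, with its sign such that $x^{\rm T}z\ge0$. Scale it by a positive factor so that $2\bar d^{\rm T}z+\|z\|^2=\omega$, and put $\hat d=\bar d+z$. Then $\|\hat d\|^2=\mathbb E\|d\|^2\le\epsilon^2$ and

$$\|x+\hat d\|^2=\|x+\bar d\|^2+2x^{\rm T}z+\omega\ge\mathbb E\|x+d\|^2 .$$

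Finally, $\|Az\|\ge\sigma_2\|z\|$ gives

$$\|r(x+\hat d)\|^2=\|r(x+\bar d)\|^2+2\sigma_2^2\bar d^{\rm T}z+\|Az\|^2\ge\|r(x+\bar d)\|^2+\sigma_2^2\omega .\qquad\square$$

The segments were chosen so that the first component can always be made constant. In Case I this is done by the square-root argument known from hidden convexity [4,8], which (7) makes available.

**Lemma 3.** *If $F_\Gamma(x)\le t$, then $(x,t)$ satisfies $\mathscr L(c)$ for every $c\in(-1,1)$.*

**Proof.** We first claim that, for every random $\zeta$,

$$\mathbb EQ_1,\ \mathbb EQ_2,\ \mathbb EQ_3\ge0\quad\Longrightarrow\quad\mathbb EQ_0\ge0 . \tag{12}$$

The variables $\xi$ and $w_1$ enter $Q_1,Q_2,Q_3$ only through the additive terms $q_1(\xi)$, $q_2(\xi)$ and $-w_1^2$. They enter $Q_0$ only through the additive term

$$[\,th(\xi)-r_1(x)U(\xi)-\Gamma x_1V(\xi)\,]-\epsilon P(\xi)w_1 ,$$

in which the bracket is affine in $\xi$. We replace $\xi$ and $w_1$ by constants and leave the other free variables unchanged.

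In Case II we use their means. Since $P$ is constant, $\mathbb EQ_0$ is unchanged. By concavity, $\mathbb EQ_1,\mathbb EQ_2,\mathbb EQ_3$ do not decrease.

In Case I we use $\pm(\mathbb E\xi^2)^{1/2}$ and $\pm(\mathbb Ew_1^2)^{1/2}$. By (7), $\mathbb EQ_1,\mathbb EQ_2,\mathbb EQ_3$ are unchanged. Because $|\mathbb E\xi|\le(\mathbb E\xi^2)^{1/2}$, the first sign can be chosen so that the bracket is at most its former mean. We choose the second sign to make the new product $\xi w_1$ nonnegative. By the Cauchy–Schwarz inequality this product is at least the former $\mathbb E\,\xi w_1$. Since $P$ is a positive multiple of $\xi$, the value $\mathbb EQ_0$ does not increase.

It therefore suffices to prove (12) when $\xi$ and $w_1$ are constant. Then $q_1(\xi)\ge\mathbb EQ_1\ge0$. As $q_1$ is concave and $q_1(0)>0$, we have $h^2\ge q_1>0$ on the segment from $0$ to $\xi$, except possibly at $\xi$. Since $h(0)=1$, it follows that $h(\xi)\ge0$.

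Now $\mathbb E\|u\|^2$ and $\mathbb E\|v\|^2$ are at most $h(\xi)^2$. The Cauchy–Schwarz inequality and Lemma 2, applied to $d=\epsilon w$, give

$$\mathbb EQ_0\ge h(\xi)\Big[t-\big(\mathbb E\|r(x+d)\|^2\big)^{1/2}-\Gamma\big(1+\mathbb E\|x+d\|^2\big)^{1/2}\Big]\ge h(\xi)\,[\,t-f_\Gamma(x+\hat d)\,]\ge0 .$$

This proves (12).

By (12), the convex hull of the range of $(Q_0,Q_1,Q_2,Q_3)$ is disjoint from the open convex cone $(-\infty,0)\times(0,\infty)^3$. Separation gives a nonzero vector $(\lambda_0,\dots,\lambda_3)\ge0$ such that

$$\lambda_0Q_0-\lambda_1Q_1-\lambda_2Q_2-\lambda_3Q_3\ge0\qquad\text{for all }\zeta.$$

At $\zeta=0$ the polynomials $Q_1,Q_2,Q_3$ are positive, so $\lambda_0>0$. Scaling to $\lambda_0=2$ gives (9). □

In the other direction, $\mathscr L(c)$ bounds the nominal residual in full and loses only a cosine in the term that comes from data uncertainty. For $y\in\mathbb R^n$ put

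$$a(y)=\frac{r_1(y)}{\|r(y)\|}\in[-1,1],\qquad \vartheta(y)=\arccos\frac{y_1}{\|(1,y)\|}\in(0,\pi),$$

with $a(y)=0$ if $r(y)=0$.

**Lemma 4.** *If $(x,t)$ satisfies $\mathscr L(c)$ and $\|y-x\|\le\epsilon$, then*

$$\|r(y)\|+\Gamma\cos\big(\psi(c,a(y))-\vartheta(y)\big)\,\|(1,y)\|\le t .$$

**Proof.** Let $R_1$ and $R_2$ be the norms of the subvectors of $r(y)$ and $(1,y)$ indexed by $J$. For $a\in(-1,1)$ choose $\xi$ with $h>0$ and $U=ah$. Then $V=h\cos\psi(c,a)$.

Choose $(u_j)_{j\in J}$ and $(v_j)_{j\in J}$ in the directions of the two subvectors, with norms $h\sqrt{1-a^2}$ and $h\sin\psi(c,a)$. If $R_1=0$, the first direction is arbitrary. Let $w=(y-x)/\epsilon$. Then $Q_1=Q_2=0$ and $Q_3\ge0$, so (9) gives $Q_0\ge0$. Dividing by $h$, we obtain

$$a\,r_1(y)+\sqrt{1-a^2}\,R_1+\Gamma\big(y_1\cos\psi(c,a)+R_2\sin\psi(c,a)\big)\le t .$$

Here $(y_1,R_2)=\|(1,y)\|(\cos\vartheta(y),\sin\vartheta(y))$. Letting $a\to a(y)$ completes the proof. □

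### 2.4. Approximations with conservatism close to one

Using all the segments gives an exact description.

**Proposition 2.** *$F_\Gamma(x)\le t$ if and only if $(x,t)$ satisfies $\mathscr L(c)$ for every $c\in(-1,1)$.*

**Proof.** Necessity is Lemma 3. For sufficiency, let $\|y-x\|\le\epsilon$. By Lemma 1 there is $c\in(-1,1)$ with $\psi(c,a(y))=\vartheta(y)$. Lemma 4 then gives $f_\Gamma(y)\le t$. □

We pass to finitely many segments in the same way as one circumscribes a polygon about a circle (cf. [7]). For $k\ge3$ put $\Gamma=\gamma/\cos(\pi/k)$, and choose $c_1,\dots,c_k$ by (8). Let $[\mathrm{RLS}_k]$ be the semidefinite program

$$\min\ t\quad\text{subject to (10) and (11) for }c=c_1,\dots,c_k ,$$

in which $(x,t)$ is common to all constraints and each $c_i$ has its own variables $\lambda$ and $z$. Our main result is the following.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ with $m>n$, $b\in\mathbb R^m$, $\gamma,\epsilon>0$, and let $k\ge3$ be an integer. The projection $G_k$ of the feasible set of $[\mathrm{RLS}_k]$ on the variables $(x,t)$ satisfies*

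$$G(\alpha_k\gamma)\subseteq G_k\subseteq G(\gamma),\qquad \alpha_k=\frac1{\cos(\pi/k)} .$$

*In particular, $[\mathrm{RLS}_k]$ is an $\alpha_k$-conservative approximation of the robust least squares problem. It has $k(n+1)$ LMIs of order at most four, and $k(n+3)$ scalar variables besides $(x,t)$.*

**Proof.** Since $\Gamma=\alpha_k\gamma$, the first inclusion is Lemma 3. For the second, let $(x,t)\in G_k$ and $\|y-x\|\le\epsilon$. By Lemma 1 there is $i$ with $|\psi(c_i,a(y))-\vartheta(y)|\le\pi/k$. Lemma 4 gives

$$t\ge\|r(y)\|+\Gamma\cos(\pi/k)\|(1,y)\|=f_\gamma(y).$$

Thus $F_\gamma(x)\le t$. The counts can be read from (10) and (11). □

For example, $\alpha_4=\sqrt2$ and $\alpha_{23}<1.01$. Conservatism $1+\delta$, for $0<\delta\le1$, is reached with $O(n/\sqrt\delta)$ LMIs, whatever the number of equations.

The theorem also controls the error in the objective. For fixed $x$, the least $t$ allowed by $[\mathrm{RLS}_k]$ lies between $F_\gamma(x)$ and $F_{\alpha_k\gamma}(x)$. By (3) it is at most $\alpha_kF_\gamma(x)$. It also exceeds $F_\gamma(x)$ by at most

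$$(\alpha_k-1)\,\gamma\sqrt{1+(\|x\|+\epsilon)^2},$$

a quantity that does not involve $A$ or $b$ and vanishes with $\gamma$.

## 3. Solving the robust problem to high accuracy

The size of $[\mathrm{RLS}_k]$ grows like $\delta^{-1/2}$. If only a nearly optimal point is wanted, rather than a description of the feasible set, the dependence on $\delta$ can be made polylogarithmic while the dependence on $n$ stays linear. In this section an *operation* is an exact arithmetic operation, comparison or square root.

We use two known results, both stated for rational data.

**(B)** (Bienstock [10, Theorem 1.3], with the feasibility test of [2,14].) Consider a feasible problem with a quadratic objective and a fixed number of quadratic inequality constraints, at least one of them strictly convex. For $0<\tau<1$, one can compute a point that violates each constraint by at most $\tau$ and whose objective value is at most $\tau$ worse than the optimum. The time is polynomial in the input length and $\log(1/\tau)$.

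**(GLS)** (Grötschel, Lovász and Schrijver [15, Theorem 4.3.13], specialized to a ball.) Let a convex function $H$ on a Euclidean space be given by an oracle that evaluates it to any requested precision, and let $K$ be a ball. For $\tau>0$, one can compute in oracle-polynomial time a point $\hat x$ within distance $\tau$ of $K$ such that $H(\hat x)\le H(x)+\tau$ for every $x$ whose $\tau$-neighborhood lies in $K$. The numbers defining $K$ and $\tau$ are encoded in binary.

These results will be applied only to a problem whose size is bounded independently of $m$ and $n$. Krylov subspaces are a standard means of reducing a single trust region problem; see [1,12]. Here both the minimizer and the worst-case errors must be captured, which the next lemma makes possible. Its first part uses a second-order argument of the kind found in [19].

### 3.1. The robust solution as a spectral filter

Write $s_j=\sigma_j^2$.

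**Lemma 5.** *Assume $n\ge3$ and $\beta_0>0$.*

*(a) For every $x$ and every maximizer $d$ in (3), there are $\rho>0$ and $\nu\ge s_3$ such that*

$$(\nu-s_j)d_j=(s_j+\rho)x_j-\sigma_j\beta_j,\qquad j=1,\dots,n. \tag{13}$$

*(b) $F_\gamma$ has a unique minimizer $x^*$. There are finitely many triples $(\omega_i,\rho_i,\nu_i)$, with $\omega_i,\rho_i>0$ and $\nu_i\ge s_3$, such that $x_j^*=\chi(s_j)\sigma_j\beta_j$ whenever $s_j<s_3$, where*

$$\chi(s)=\left(\sum_i\frac{\omega_i}{\nu_i-s}\right)\Big/\left(\sum_i\frac{\omega_i(s+\rho_i)}{\nu_i-s}\right). \tag{14}$$

**Proof.** (a) The function $f_\gamma$ is smooth and strictly convex. Hence $\|d\|=\epsilon$, and the gradient at $y=x+d$ is a positive multiple of $d$. With $\rho=\gamma\|r(y)\|/\|(1,y)\|$, this reads

$$\|r(y)\|\,\nabla f_\gamma(y)=A^{\rm T}(Ay-b)+\rho y=\mu d,\qquad\mu>0 .$$

This is (13) with $\nu=\mu-\rho$. Choose a unit vector $z\in\operatorname{span}(e_1,e_2,e_3)$ orthogonal to $x$ and $d$. It is then orthogonal to $y$ and to $A^{\rm T}(Ay-b)$. The second-order necessary condition for a maximum on the sphere gives

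$$\mu\ge\|r(y)\|\,z^{\rm T}\nabla^2f_\gamma(y)z=\|Az\|^2+\rho\ge s_3+\rho .$$

(b) The function $F_\gamma$ is coercive. It is strictly convex, being an attained maximum of strictly convex functions. Its subdifferential at $x^*$ is the convex hull of the gradients $\nabla f_\gamma(x^*+d)$ at the maximizers $d$. Each such gradient is a positive multiple of $d$, so $\sum_i\omega_id^i=0$ for finitely many maximizers $d^i$ and positive weights $\omega_i$. Solving (13) for $d^i_j$ and summing gives (14). □

### 3.2. Reduction to a small problem

**Theorem 2.** *Let $0<\delta\le1$, and put*

$$M=2+\epsilon+\|(A,b)\|_{\rm F}/\gamma,\qquad L=\lceil\log_2(M/\delta)\rceil .$$

*Given the problem in the SVD coordinates (4), one can compute in $O(nL^2)+L^{O(1)}$ operations a point $\hat x$, in those coordinates, such that*

$$F_\gamma(\hat x)\le\min F_\gamma+\delta\gamma\le\min F_{(1+\delta)\gamma}.$$

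*The implied constants are absolute.*

**Proof.** The second inequality follows from (3), since $\|(1,y)\|\ge1$. For the first, divide $A$ and $b$ by $\gamma$, so that $\gamma=1$, and omit the subscript. We have

$$F(0)\le(1+\|(A,b)\|_{\rm F})(1+\epsilon)\le M^2/4 .$$

Put $N=4L+8$ and $\eta=2^{-N}$, so that $M^3\eta\le\delta/512$.

*Step 1: a small change of the data.* Replace $\beta_0$ by $\beta_0+\eta$. For $j\ge3$, replace $\sigma_j$ by $\sigma_3$ if $\sigma_j\ge\sigma_3-\eta$, and otherwise replace it by $0$ if $\sigma_j\le\eta$. The singular values remain ordered.

The vector $r(y)$ changes by at most $\eta\|(1,y)\|$. Therefore each of the old and new functions $F$ is at most $1+\eta$ times the other. A point that is $\delta/2$-optimal for the new function has, for the old one, an error of at most

$$\big((1+\eta)^2-1\big)M^2/4+(1+\eta)\delta/2\le\delta .$$

From now on we work with the new data and seek accuracy $\delta/2$. Both $f$ and $F$ are strictly convex and $M$-Lipschitz. The minimizer of $F$ satisfies $\|x^*\|\le F(x^*)\le M^2/2$.

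*Step 2: two subspaces.* We partition the indices into groups, discarding those that are empty or do not exist. The *flat* groups are

$$\{1\},\qquad\{2\},\qquad\{j\ge3:\sigma_j=\sigma_3\},\qquad\{j\ge3:\sigma_j=0<\sigma_3\}.$$

For every other index, both $s_j$ and $s_3-s_j$ lie in $[\eta^2,M^2]$. Divide these indices into *regular* groups according to the value of $\lfloor\log_{9/8}(s_j/(s_3-s_j))\rfloor$. There are $O(L)$ groups, and they can be found by comparisons with powers of $9/8$.

For a flat group $I$, let $\mathscr V_I\subseteq\mathbb R^I$ be the span of $\beta_I=(\beta_j)_{j\in I}$. Let $\mathscr W_I$ be a subspace of dimension $\min(2,|I|)$ containing $\beta_I$.

For a regular group $I$, let $\mathscr V_I$ and $\mathscr W_I$ consist of the vectors $(p(s_j)\sigma_j\beta_j)_{j\in I}$, where $p$ is a real polynomial of degree less than $N$ and less than $2N$, respectively.

The direct sums $\mathscr V\subseteq\mathscr W$ of these spaces have dimension $O(L^2)$. Define

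$$H(x)=\max\{f(x+d):d\in\mathscr W,\ \|d\|\le\epsilon\}.$$

We claim that

$$\operatorname{dist}(x^*,\mathscr V)\le20\eta\|x^*\|, \tag{15}$$

$$0\le F(x)-H(x)\le M\epsilon\eta\qquad\text{for all }x\in\mathscr V . \tag{16}$$

*Step 3: proof of the claims.* We approximate, one group at a time, the point $x^*$ and a maximizer $d$ in (3) for a given $x\in\mathscr V$.

On a flat group, $f$ and $F$ are invariant under the orthogonal transformations of $\mathbb R^I$ that fix $\beta_I$. Uniqueness of $x^*$ gives $x_I^*\in\mathscr V_I$. These transformations also fix $x_I$, and one of them moves $d_I$ into $\mathscr W_I$. So the flat groups cause no error in either claim.

Now let $I$ be regular; in particular $n\ge3$, and Lemma 5 applies. Let $\bar s$ be one of the values $s_j$, $j\in I$, and put $R=\frac14\min(\bar s,s_3-\bar s)$. Within $I$, both $s_j$ and $s_3-s_j$ vary by a factor of at most $9/8$. Hence $|s_j-\bar s|\le R/2$ for all $j\in I$.

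For complex $s$ with $|s-\bar s|\le R$, the ratios $(s+\rho_i)/(\bar s+\rho_i)$ and $(\nu_i-s)/(\nu_i-\bar s)$ are within $1/4$ of $1$. Each term in the numerator of (14) therefore differs from its positive value at $\bar s$ by at most one third of that value. For the terms in the denominator the corresponding bound is two thirds. The same bounds hold for the two sums. Thus $\chi$ is analytic on the disc, and

$$\tfrac25\,\chi(\bar s)\le|\chi(s)|\le4\chi(\bar s).$$

By Cauchy's estimates, the Taylor polynomial $T$ of $\chi$ at $\bar s$ of degree $N-1$ satisfies

$$|T(s_j)-\chi(s_j)|\le4\chi(\bar s)\sum_{l\ge N}2^{-l}=8\eta\chi(\bar s)\le20\eta\chi(s_j).$$

So the vector $(T(s_j)\sigma_j\beta_j)_{j\in I}\in\mathscr V_I$ approximates $x_I^*$ with relative error at most $20\eta$ in each entry. This proves (15).

For (16), write $x_j=p(s_j)\sigma_j\beta_j$ on $I$, with $\deg p<N$. By (13),

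$$d_j=\frac{(s_j+\rho)p(s_j)-1}{\nu-s_j}\,\sigma_j\beta_j,\qquad j\in I.$$

Put $\theta(s)=(s-\bar s)/(\nu-\bar s)$. Then $(1-\theta(s)^N)/(\nu-s)$ is a polynomial of degree $N-1$, so the vector with entries $(1-\theta(s_j)^N)d_j$ belongs to $\mathscr W_I$. Since $|\theta(s_j)|\le1/8$ and $N$ is even, we have $0\le\theta(s_j)^N\le\eta$. Making this replacement in all regular groups keeps $d$ in the ball and moves it by at most $\epsilon\eta$. This proves (16).

Let $x^0$ be the orthogonal projection of $x^*$ on $\mathscr V$. Then $\|x^0\|\le M^2/2$, and (15) gives $F(x^0)\le\min F+10M^3\eta$. By (16), any $\hat x\in\mathscr V$ with

$$H(\hat x)\le H(x^0)+\delta/4 \tag{17}$$

satisfies $F(\hat x)\le\min F+11M^3\eta+\delta/4\le\min F+\delta/2$.

*Step 4: the small problem.* For each group, Gram–Schmidt orthogonalization gives a matrix $W_I$ whose columns form an orthonormal basis of $\mathscr W_I$ extending one of $\mathscr V_I$. A QR factorization of $[\operatorname{diag}(\sigma_j)_{j\in I}W_I,\ \beta_I]$ then reduces the corresponding part of the residual to at most $2N+1$ rows. These computations cost $O(|I|N^2)$ operations for the group, and $O(nL^2)$ in all.

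In the new coordinates $\mathscr V$ is a coordinate subspace, and on it

$$H(x)=\max_{\|d\|\le\epsilon}\ \|\hat A(x+d)-\hat b\|+\|(1,x+d)\| .$$

Here $(\hat A,\hat b)$ has $O(L^2)$ rows and columns, with entries of modulus at most $M$. Round these entries and $\epsilon$ to $O(L)$ binary digits, so that $H$ changes by at most $\delta/16$ on $\|x\|\le2M^2$.

For rational $x$, the rounded function is the maximum of $a_1+a_2$ subject to

$$a_1^2\le\|\hat A(x+d)-\hat b\|^2,\qquad a_2^2\le1+\|x+d\|^2,\qquad\|d\|^2\le\epsilon^2 .$$

Add a redundant ball constraint on $(a_1,a_2,d)$ and apply (B). A point violating the constraints by at most $\tau$ has objective value at most $(3+\|\hat A\|_{\rm F})\sqrt\tau$ above the maximum. The rounded function can therefore be evaluated to any precision in polynomial time.

Finally, apply (GLS) on $\mathscr V$, with the ball of radius $\lceil M^2\rceil$ about the origin and tolerance $2^{-L-3}\le\delta/8$. The resulting point has norm at most $2M^2$ and satisfies (17). The input of this last computation has length $L^{O(1)}$, so it takes $L^{O(1)}$ operations. Mapping the result back by the matrices $W_I$ costs $O(nL)$. □

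The term $L^{O(1)}$ comes from general-purpose algorithms and has a large exponent. Theorem 2 is a complexity result; for computation at moderate accuracy, $[\mathrm{RLS}_k]$ is the natural choice.

## 4. A consequence for stochastic signal modeling

In [20], model (1) is applied to the modified Yule–Walker equations of an autoregressive moving average process. The radius $\gamma$ reflects errors in the estimated autocorrelations, and $\epsilon$ reflects the quantization of the filter coefficients. The systems solved there have six equations and three unknowns, for which (2) equals $\gamma\sqrt{10}$.

For three unknowns and any larger number of equations, $[\mathrm{RLS}_{23}]$ has 92 LMIs of order at most four and 142 scalar variables. By Theorem 1, each feasible point comes with a valid bound on its worst-case residual. The optimal bound is no larger than the exact robust optimum for a data radius one percent above $\gamma$ and the same quantization radius. Since the theorem compares feasible sets, this remains true when further constraints on the coefficients are imposed on both problems. These statements are consequences of the theorem; we report no numerical experiments.

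## 5. Conclusions

For least squares problems with Frobenius norm data uncertainty and Euclidean implementation errors, we obtained semidefinite counterparts of size $O(kn)$ with conservatism $1/\cos(\pi/k)$, uniformly over the data and both radii. The construction uses separate multipliers on $k$ segments associated with the largest singular value, whereas the common multiplier in (5) can be arbitrarily conservative. We also showed that, after an SVD and in exact arithmetic, the robust problem can be solved with work linear in $n$ and polylogarithmic in the inverse accuracy and the magnitude of the normalized data.

The exact description in Proposition 2 involves a one-parameter family of LMI systems. We have not determined whether a single SDP of polynomial size can describe $G(\gamma)$ exactly.
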